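# Optimal Instruments for Fair Personalized Pricing: The Exact Welfare Frontier of Price-Inequality Rules under Regular Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

A monopoly that observes each consumer's willingness to pay can be restrained by limiting the inequality of its prices. Earlier work compares particular limits, such as caps on the difference or ratio of the extreme prices. We optimize over all *fair rules*: restrictions on the distribution of prices paid that allow uniform pricing and remain satisfied after an equalizing transfer or a common price increase. Valuations have a finite mean and a positive continuous density on an interval starting at marginal cost.

For every regular demand distribution, we determine exactly which pairs of consumer and producer surplus fair rules can induce. When the hazard rate is nondecreasing, the frontier is traced by capping the highest price minus the average price. This instrument is essentially unique: a fair rule that reaches the frontier in all such markets must reproduce the outcomes of one fixed cap of this form. We prove analogous results for regular demand with a nonincreasing hazard rate, and for scale-free rules under all regular demands. Without assuming regularity, we show that a fair rule can combine full efficiency with positive consumer surplus if and only if demand is not "new better than used in expectation".

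## 1 Introduction

Detailed consumer data let a seller price close to each buyer's willingness to pay. Trade is then efficient, but buyers keep none of the gains. A ban on personalization returns some surplus to them, at the cost of excluding consumers with low valuations. A natural compromise is to permit different prices and limit how unequal they may be.

Xu et al. [2022] analyzed two such limits, on the difference and on the ratio of the highest and lowest prices. For common demand distributions, they showed that tightening either limit raises consumer surplus and lowers total surplus, and that the difference cap gives the better trade-off. They also argued informally that any regulation preventing perfect price discrimination must lose total surplus.

This leaves the design problem open. A regulator could equally cap the variance of prices, their Gini coefficient, or any other measure of inequality. Which measure is best, what can it achieve, and how much must the regulator know about demand to choose it?

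We answer these questions in the model of Xu et al. We call a restriction on the distribution of prices paid a *fair rule* if it allows every uniform price, respects the Pigou–Dalton transfer principle, and tolerates adding the same amount to all prices. Under the standing assumptions of Section 3, there are four results.

1. **The attainable set.** For regular demand, fair rules induce exactly the part of the surplus triangle of Bergemann et al. [2015] that satisfies one additional explicit inequality (Theorem 4.1).
2. **Optimal instruments.** The price range is the sum of two parts: highest minus average, and average minus lowest. Capping the first part traces the frontier when the hazard rate is nondecreasing. Capping the second traces it when demand is regular and the hazard rate is nonincreasing. Among scale-free rules, capping the ratio of the highest to the average price is optimal for all regular demands (Theorem 4.2).
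3. **Uniqueness.** A rule that is optimal throughout one of these three settings must reproduce the corresponding cap, at a single level, wherever that cap is inefficient. Elsewhere it must be efficient (Theorem 4.4). No smoothness or functional form is assumed of the rule.
4. **The efficiency loss.** Even without regularity, a fair rule can give consumers positive surplus at no efficiency loss exactly when $\mathbb E[V-t\mid V>t]>\mathbb E[V]$ for some $t$, where $V$ is the valuation net of cost (Theorem 4.6).

For policymakers, these results have three implications.

- With a nondecreasing hazard rate, the rule "nobody pays more than $\epsilon$ above the average" is on the frontier at every level $\epsilon$. A poorly chosen level changes the outcome, but no other fair rule can make both sides better off.
- With heavy tails, regulated personalization can beat a ban for everyone. In the power law example of Xu et al., a cap on average minus lowest price raises profit by half relative to a ban, and every buyer pays less than the uniform monopoly price.
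- The remaining loss comes from the fairness axioms and not from ignorance of demand. A demand-independent rule that violates them is fully efficient and nearly consumer-optimal in every market we consider (Proposition 4.7).

## 2 Related works

**Fair regulation of personalized pricing.** The closest work is Xu et al. [2022], whose model and band strategies we use. Cohen et al. [2022] and Kallus and Zhou [2021] study fairness constraints across consumer groups. Strack and Yang [2025] solve the problem of a fully informed seller who must offer protected groups the same price distribution. These papers fix a few constraints and derive their effects. Here the constraint is the object being optimized.

**Limits of price discrimination.** Bergemann et al. [2015] vary the seller's information and obtain a triangle of surplus pairs. Munagala et al. [2024] add a fixed interval of permitted prices, and Banerjee et al. [2024] seek segmentations that divide consumer surplus fairly. We keep the seller fully informed and vary the regulation. The importance of demand curvature is familiar from third-degree price discrimination [Aguirre et al., 2010] and from price controls [Bulow and Klemperer, 2012].

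**Monopoly regulation.** Armstrong and Vickers [1991] study price discrimination under a cap on the average price level. Guo and Shmaya [2019] design robust regulation with price caps and subsidies. Yang [2026] regulates a data-rich monopolist with taxes and subsidies, and Gao and Luo [2026] study taxation by an inequality-averse regulator. Fair rules use no taxes or subsidies and put no ceiling on the price level.

**Inequality measurement.** Our axioms come from Dalton [1920], Atkinson [1970] and Kolm [1976]. The tail measure in Theorem 4.1 is the CVaR deviation of Rockafellar et al. [2006]. Two proof ingredients are classical: truncation minimizes dispersion at a given mean [Ohlin, 1969], and value functions obey envelope formulas [Milgrom and Segal, 2002].

## 3 Preliminaries

### 3.1 Notations

A monopoly sells one product to a unit mass of consumers. Marginal cost is zero until Section 4.6. A *market* is a distribution $F$ of the willingness to pay $V$ on $[0,U)$, where $U\le\infty$. We assume throughout that **$\mathbb EV<\infty$ and the density $f$ is continuous and positive on $[0,U)$**. Write

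$$S=1-F,\qquad M=S/f,\qquad w(v)=v-M(v),\qquad R(v)=vS(v),\qquad W(l)=\int_l^U v\,dF(v).$$

Thus $1/M$ is the hazard rate. We set $R(U)=0$ and let $\pi^*=\max R$ be the profit under uniform pricing.

The monopoly observes $V$. A *strategy* quotes each consumer a nonnegative, possibly random, price, and she buys if it is at most $V$. Let $Q>0$ be the volume sold and $X$ the price paid by a random buyer. Producer surplus is $\mathrm{PS}=Q\,\mathbb EX$. Total surplus $\mathrm{TS}$ is the total valuation of the buyers, and consumer surplus is $\mathrm{CS}=\mathrm{TS}-\mathrm{PS}$. The *outcome* is the pair $(\mathrm{CS},\mathrm{PS})$. It is *efficient* if $\mathrm{TS}=\mathbb EV$.

For $0\le l\le u\le U$ with $l<U$, the *band* $(l,u)$ is the strategy that quotes $\min\{\max\{V,l\},u\}$. It has volume $S(l)$, total surplus $W(l)$, and

$$\mathrm{PS}(l,u)=R(l)+\int_l^u S(v)\,dv,\qquad \mathrm{CS}(l,u)=\int_u^U S(v)\,dv.$$

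Its average price is $m(l,u)=\mathrm{PS}(l,u)/S(l)$. Distinct bands have distinct outcomes.

### 3.2 Assumptions on willingness to pay

**Definition 3.1.** A market is *regular* if $w$ is strictly increasing (cf. Myerson [1981]). It is *MHR* if its hazard rate is nondecreasing. It is *DHR* if it is regular and its hazard rate is nonincreasing.

MHR markets are regular. Since $R'=-wf$, in a regular market $R$ increases strictly up to the unique zero $p^*$ of $w$ and decreases strictly afterwards.

Uniform, exponential and truncated logistic distributions are MHR. Exponential distributions are also DHR, as are the power laws $S(v)=(1+v)^{-a}$ with $a>1$.

## 4 Fair policy instruments and their impacts on social welfare

We define the class of rules in Section 4.1 and find what it can attain in Section 4.2. Sections 4.3 and 4.4 identify the optimal instruments and prove their uniqueness. Section 4.5 treats the efficiency loss. All proofs are in Appendix A.

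### 4.1 Fair rules

Let $\min X$ and $\max X$ denote the essential infimum and supremum of $X$. The average of the lowest fraction $s$ of prices is

$$L_X(s)=\frac1s\int_0^sF_X^{-1}(r)\,dr\quad(0<s\le1),\qquad L_X(0)=\min X,$$

where $F_X^{-1}$ is the quantile function. We say that $Y$ is *more equal* than $X$ if $\mathbb EY=\mathbb EX$ and $L_Y\ge L_X$. This is Lorenz dominance at a fixed mean.

**Definition 4.1 (Fair rule).** A *rule* is a set $\mathcal R$ of distributions on $[0,\infty)$ with finite means. It is *fair* if:

- **(F1)** every constant belongs to $\mathcal R$;
- **(F2)** if $X\in\mathcal R$ and $Y$ is more equal than $X$, then $Y\in\mathcal R$;
- **(F3)** if $X\in\mathcal R$ and $a\ge0$, then $X+a\in\mathcal R$.

A fair rule is *scale-free* if $X\in\mathcal R$ also implies $\lambda X\in\mathcal R$ for all $\lambda>0$.

*Remark.* Caps on the range, variance or mean absolute deviation are fair. Caps on the max/min ratio, the coefficient of variation, or the Gini, Theil or Atkinson index are scale-free. They satisfy (F3) because $X+a$ is more equal than $(1+a/\mathbb EX)X$. Unions and intersections of fair rules are fair. A rule sees only the distribution of prices paid, so it cannot condition on volume or on demand.

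A strategy *complies* with $\mathcal R$ if its $X$ lies in $\mathcal R$. The rule *induces* the outcome of any compliant strategy that maximizes profit among compliant strategies.

**Definition 4.2 (Frontier).** In a given market, an outcome is *attainable* if some fair rule induces it. The *fair frontier* consists of the attainable outcomes that maximize consumer surplus at their level of producer surplus. The *scale-free frontier* is defined in the same way using only scale-free rules.

These frontiers are demanding benchmarks, because the rules that define them may be tailored to the market.

**Definition 4.3 (Three caps).** For $\epsilon\in[0,\infty]$, where $\infty$ means no restriction, define:

| Instrument | Constraint | Critical level $\bar\epsilon$ |
|---|---|---|
| Top cap | $\max X-\mathbb EX\le\epsilon$ | $U-\mathbb EV$ |
| Bottom cap | $\mathbb EX-\min X\le\epsilon$ | $M(0)$ |
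| Relative top cap | $\max X\le(1+\epsilon)\mathbb EX$ | $U/\mathbb EV-1$ |

All three caps are fair, and the last is scale-free. At $\epsilon=0$, each is a ban on personalization.

### 4.2 The attainable set

For $l\le t\le U$ with $l<U$, define

$$K(l,t)=\mathbb E[M(V)\mid l\le V\le t]=\frac{\int_l^tS(v)\,dv}{S(l)-S(t)},\qquad K(l,l)=M(l),$$

and

$$\Phi(l)=\min_{t\in[l,U]}\max\{\mathrm{PS}(l,t),\;S(l)K(l,t)\}.$$

**Theorem 4.1.** In a regular market, a pair $(\mathrm{CS},\mathrm{PS})$ is attainable if and only if

$$\mathrm{CS}\ge0,\qquad \mathrm{PS}\ge\pi^*,\qquad \mathrm{CS}+\mathrm{PS}\le\mathbb EV,\qquad \mathrm{PS}\ge\Phi(l),$$

where $l$ is defined by $W(l)=\mathrm{CS}+\mathrm{PS}$.

The fair frontier consists of the points $(W(l)-\Phi(l),\Phi(l))$ for $0\le l\le p^*$, together with the efficient points with $\Phi(0)\le\mathrm{PS}\le\mathbb EV$. Each frontier point is the only outcome induced by a rule of the form $\mathbb EX-L_X(s)\le\epsilon$, for suitable $s$ and $\epsilon$.

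*Remark.* The first three inequalities describe the triangle of Bergemann et al. [2015]. To understand the fourth, let a monopoly using the band $(l,u)$ drop a small fraction $\delta$ of its buyers. At the rank previously held by valuation $v$, the valuation rises by about $\delta M(v)$. The monopoly can now raise all prices by about $\delta\min_{t\in[l,u]}K(l,t)$ and make them affordable through equalizing transfers. No fair rule can forbid this. The move is profitable unless the average price is at least $\min_{t\in[l,u]}K(l,t)$. The theorem says that this deviation and uniform pricing are the only obstacles.

### 4.3 Optimal instruments

**Theorem 4.2.** In each case below, the cap induces a unique outcome at every level $\epsilon\in[0,\infty]$, and these outcomes form exactly the stated frontier.

| | Markets | Instrument | Frontier | Band $(l,u)$ for $0<\epsilon<\bar\epsilon$ |
|---|---|---|---|---|
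| (a) | MHR | top cap | fair | $m(l,u)=K(l,u)$ |
| (b) | DHR | bottom cap | fair | $m(l,u)=M(l)$ |
| (c) | regular | relative top cap | scale-free | $R(l)=R(u)$ |

The bands in the last column satisfy $0<l<u<U$, and the cap binds at them. Profit is continuous and strictly increasing in $\epsilon$ on $[0,\bar\epsilon]$. The outcome is efficient exactly when $\epsilon\ge\bar\epsilon$. In (a) and (c), consumer surplus is strictly decreasing on $[0,\bar\epsilon]$.

*Remark.* In (a) and (c), the frontier is therefore the Pareto frontier. Moreover, no fair rule gives consumers more than a ban in an MHR market, and no scale-free rule does so in a regular market.

The two instruments of Xu et al. generally fall short of these frontiers.

**Corollary 4.3.** Consider a regular market.

1. If the hazard rate is strictly monotone and $0<\epsilon<U$, no outcome induced by $\max X-\min X\le\epsilon$ is on the fair frontier.
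2. If $1<\gamma<\infty$, no outcome induced by $\max X\le\gamma\min X$ is on the scale-free frontier.

In both cases, a cap from Theorem 4.2 gives the same profit and strictly more consumer surplus.

### 4.4 Uniqueness of the optimal instruments

Many rules reach the frontier in a single market. The next theorem shows that this freedom disappears when one rule must work across markets.

**Theorem 4.4.**

(a) A fair rule induces a point of the fair frontier in every MHR market if and only if there is one $\epsilon\in[0,\infty]$ such that, in every MHR market, it induces the outcome of the top cap at level $\epsilon$.

(b) A fair rule induces a point of the fair frontier in every DHR market if and only if there is one $\epsilon\in[0,\infty]$ with the following property. The rule induces the outcome of the bottom cap at level $\epsilon$ in every DHR market with $M(0)>\epsilon$, and an efficient outcome in every other DHR market.

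(c) A scale-free rule induces a point of the scale-free frontier in every regular market if and only if there is one $\epsilon\in[0,\infty]$ such that, in every regular market, it induces the outcome of the relative top cap at level $\epsilon$.

*Remark.* By Theorem 4.2, an optimal rule imitates some cap level in each market. The work lies in showing that this level cannot vary. If it fell along a path of markets, the monopoly could carry its earlier price distribution forward at only a second-order cost, and would earn more than the lower cap permits.

Exponential markets are both MHR and DHR. Comparing (a) and (b) on them shows that some knowledge of the shape of demand is indispensable.

**Corollary 4.5.** If a fair rule induces a point of the fair frontier in every regular market, then it induces either the uniform-pricing outcome in all MHR markets or the perfect-discrimination outcome in all MHR markets.

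### 4.5 When total surplus must drop

A distribution is *new better than used in expectation* (NBUE) if $\mathbb E[V-t\mid V>t]\le\mathbb EV$ for all $t\in(0,U)$ [Barlow and Proschan, 1975]. Every MHR distribution is NBUE.

**Theorem 4.6.** In any market, regular or not, some fair rule induces an efficient outcome with positive consumer surplus if and only if $F$ is not NBUE.

In NBUE markets, the loss thus persists even for a regulator who knows $F$. It vanishes, even for a regulator who does not know $F$, once (F2) and (F3) are dropped.

Fix $\eta\in(0,1]$. The *list-price rule* allows $X$ if there is a price $z\ge0$ such that

$$\mathbb EX\le z\,\mathbb P[X\ge z]\,\bigl(1+\eta\,\mathbb P[X<z]\bigr).$$

Revenue may exceed revenue at the list price $z$ only by an allowance that grows with the share of discounted buyers. The rule allows every uniform price and is invariant to scaling.

**Proposition 4.7.** In any market, the list-price rule induces a unique outcome. This outcome is efficient and has $\mathrm{CS}\ge\mathbb EV-(1+\eta)\pi^*$.

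For comparison, no rule satisfying (F1) can induce consumer surplus above $\mathbb EV-\pi^*$.

### 4.6 Positive marginal cost

Suppose that marginal cost is $c\in(0,U)$ and that sales below cost are excluded. Following Xu et al. [2022], replace $V$ by $V-c$ conditional on $V\ge c$, and replace prices by markups. This divides every surplus by $S(c)$ and preserves regularity, MHR, DHR and the fairness axioms. All results then apply to the transformed market. The top and bottom caps read the same on prices as on markups. Scale-free rules and the list-price rule must be applied to markups.

## 5 Examples

We evaluate the instruments in two markets simulated by Xu et al. [2022]. The numbers follow from Theorem 4.2 and the first-order conditions in Appendix A.4. Deadweight loss is $\mathbb EV-\mathrm{TS}$.

### 5.1 Uniform demand

Let $V$ be uniform on $[0,1]$ and put $x=1-u$. A band has consumer surplus $x^2/2$ and deadweight loss $l^2/2$. The table compares the instruments at $\mathrm{CS}=1/32$.

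| Instrument | Induced band | Profit | Deadweight loss |
|---|---|---|---|
| Max/min ratio cap | $x(1-x)=l^2$ | 0.3750 | 0.0938 |
| Range cap | $x=l$ | 0.4375 | 0.0313 |
| Relative top cap | $x=l$ | 0.4375 | 0.0313 |
| Top cap | $x(1-l+x)=2l(1-l)$ | 0.4556 | 0.0132 |

Under the top cap, $x/l\to2$ as $l\to0$. For light regulation, it therefore delivers a given consumer surplus at asymptotically one quarter of the range cap's deadweight loss.

### 5.2 Power law demand

Let $S(v)=(1+v)^{-2}$, so that $\mathbb EV=p^*=1$. For $\epsilon\le1/2$, the bottom cap induces $l=1-2\epsilon$.

| Rule | Band | Consumer surplus | Profit | Deadweight loss |
|---|---|---|---|---|
| Ban | $(1,1)$ | $1/2$ | $1/4$ | $1/4$ |
| Bottom cap, $\epsilon=1/3$ | $(1/3,\,7/9)$ | $9/16$ | $3/8$ | $1/16$ |
| Bottom cap, $\epsilon=1/2$ | $(0,1)$ | $1/2$ | $1/2$ | $0$ |

The bottom cap acts like a per-unit subsidy financed by buyers with higher valuations. At $\epsilon=1/2$, it matches the consumer surplus of a ban with no deadweight loss.

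## 6 Conclusions

For regular demand, we have determined all outcomes that fair rules can induce against a fully informed monopoly. In the three settings of Theorem 4.2, the best instrument compares one extreme price with the average price, and it is essentially the only instrument that is optimal throughout that setting. Under fair rules, protecting consumers necessarily costs efficiency exactly when demand is NBUE. The analysis assumes a single product, constant marginal cost and exact knowledge of valuations. The frontier for a seller with noisy estimates remains open.

## A Omitted proofs

### A.1 Four lemmas

Let $P=S^{-1}$ be the inverse demand. Markets correspond exactly to integrable $C^1$ functions $P$ on $(0,1]$ with $P'<0$ and $P(1)=0$. They satisfy

$$-qP'(q)=M(P(q)),\qquad (qP(q))'=w(P(q)).\tag{1}$$

For $s\in[0,1]$ and $Q\in(0,1]$, put $l=P(Q)$ and $t=P((1-s)Q)$, where $P(0)=U$. Define

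$$A_s(Q)=\int_0^1P((1-sr)Q)\,dr=\mathbb E[V\mid l\le V\le t],\qquad K_s(Q)=K(l,t).$$

Both functions are jointly continuous, and $K_s(Q)=-QA_s'(Q)>0$. The function $H_s(Q)=QA_s(Q)$ tends to $0$ as $Q\to0$ and satisfies

$$H_s'(Q)=A_s(Q)-K_s(Q)=\int_0^1w(P((1-sr)Q))\,dr=\frac{R(l)-R(t)}{S(l)-S(t)},\tag{2}$$

where the last expression applies for $s>0$. In a regular market, $H_s'(Q)$ is therefore strictly decreasing in $Q$ and strictly increasing in $s$.

For a band $(l,u)$ with price $X$, write $Q=S(l)$, $m=m(l,u)$ and $\bar s=1-S(u)/Q$. Then $F_X^{-1}(r)=\min\{P((1-r)Q),u\}$, so $L_X(s)=A_s(Q)$ for $s\le\bar s$.

The first two lemmas do not use regularity.

**Lemma A.1 (Reduction to bands).** Let $Q\in(0,1]$ and $l=P(Q)$.

(a) A strategy with volume $Q$ and price $X$ has $\mathrm{TS}\le W(l)$ and $L_X(s)\le A_s(Q)$ for all $s$. If $L_X(s)=A_s(Q)$ for some $s$, then $\mathrm{TS}=W(l)$.

(b) Let $\mathcal R$ be fair, $Z\in\mathcal R$, and $L_Z(s)\le A_s(Q)$ for all $s$. Then some band $(l,u)$ with average price $\max\{\mathbb EZ,l\}$ complies.

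(c) If a fair rule induces an outcome, then some compliant band has the same profit and at least the same consumer surplus.

*Proof.* (a) A mass $Q$ of consumers has total valuation at most $W(l)$. Buyers pay at most their valuations, so $Q\,\mathbb P[X>z]\le S(z)$. Taking $z=P((1-r)Q)$ gives $F_X^{-1}(r)\le P((1-r)Q)$, and hence $L_X(s)\le A_s(Q)$. Equality at any $s$ forces $\min X=l$. All buyers then have $V\ge l$, and their mass is $S(l)$, so $\mathrm{TS}=W(l)$.

(b) If $\mathbb EZ\le l$, use the uniform price $l$. Otherwise $l<\mathbb EZ\le A_1(Q)=m(l,U)$, so some band $(l,u)$ has average price $\mathbb EZ$. Let $Y$ be its price. On $[0,\bar s]$ we have $L_Y(s)=A_s(Q)\ge L_Z(s)$. On $[\bar s,1]$, the function $sL_Y(s)$ is affine and $sL_Z(s)$ is convex, and the first is at least the second at both endpoints. Thus $Y$ is more equal than $Z$, and (F2) applies.

(c) Apply (a) and (b) to the price of the profit-maximizing strategy. The resulting band earns at least as much, hence exactly as much, and has at least the same total surplus. ∎

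The next lemma allows the market to be perturbed. Let $D$ be a difference of two inverse demands, possibly zero, such that $P+\delta D$ is a market for small $\delta\ge0$. Put $B_s(Q)=\int_0^1D((1-sr)Q)\,dr$. In the perturbed market, $A_s$ becomes $A_s^\delta=A_s+\delta B_s$.

**Lemma A.2 (A deviation that cannot be forbidden).** Let a band $(l,u)$ with $u<U$ and $m>0$ comply with a fair rule. Put $\omega_s=1$ for all $s$. If the rule is scale-free, we may instead put $\omega_s=A_s(Q)/m$. Suppose that $C,k\ge0$ satisfy

$$k\,\omega_s<B_s(Q)+C\,K_s(Q)\qquad\text{for all }s\in[0,\bar s].$$

Then, for all small $\delta>0$, a compliant strategy in the market $P+\delta D$ earns at least $(1-C\delta)Q(m+k\delta)$.

*Proof.* Let $X$ be the band's price. Take $Z=X+k\delta$ for the first choice of $\omega$, and $Z=(1+k\delta/m)X$ for the second. Then $Z$ is allowed and has mean $m+k\delta$. Also $L_Z=L_X+\delta\psi$, where $\psi$ is continuous on $[0,1]$, independent of $\delta$, and equal to $k\omega_s$ on $[0,\bar s]$. By Lemma A.1(b), it suffices to show that

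$$L_X(s)+\delta\psi(s)\le A_s^\delta((1-C\delta)Q)\qquad\text{for all }s\in[0,1].\tag{3}$$

By continuity, $\psi(s)<B_s(Q)+CK_s(Q)$ on $[0,s_1]$ for some $s_1\in(\bar s,1)$. Uniformly on this interval,

$$A_s^\delta((1-C\delta)Q)=A_s(Q)+\delta\,[B_s(Q)+CK_s(Q)]+o(\delta).$$

Since $L_X(s)\le A_s(Q)$, inequality (3) holds on $[0,s_1]$ for small $\delta$. For $s\ge s_1$,

$$A_s(Q)-L_X(s)\ge\int_{\bar s}^{s_1}[P((1-r)Q)-u]\,dr>0.$$

This bound does not depend on $s$, and both sides of (3) converge uniformly as $\delta\to0$. So (3) also holds on $[s_1,1]$ for small $\delta$. ∎

In particular, every profit-maximizing band under a fair rule satisfies

$$m(l,u)\ge\min_{t\in[l,u]}K(l,t).\tag{4}$$

For $u=U$, this holds because $K(l,U)=m(l,U)-l$. If it failed with $u<U$, Lemma A.2 with $D=0$, $C=1$, $\omega_s=1$ and $m<k<\min_{t\in[l,u]}K(l,t)$ would give a profit above $Qm$.

**Lemma A.3 (Certificate of optimality).** In a regular market, let a band $(l,u)$ comply with a rule. Suppose that for some $\sigma\in[0,\bar s]$, $\alpha>0$ and $\beta$, every allowed $Z$ satisfies

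$$\mathbb EZ\le\alpha L_Z(\sigma)+\beta,\tag{5}$$

with equality for the band. Suppose also that $m=\alpha K_\sigma(Q)$, or that $Q=1$ and $m\ge\alpha K_\sigma(Q)$. Then the band's outcome is the only outcome induced by the rule.

*Proof.* By Lemma A.1(a), a compliant strategy with volume $q$ earns at most $G(q)=\alpha H_\sigma(q)+\beta q$. The band earns $G(Q)$. By (2), $G$ is strictly concave and $G'(Q)=m-\alpha K_\sigma(Q)$. Hence $Q$ is its unique maximizer on $[0,1]$. Every profit-maximizing strategy therefore has volume $Q$ and $L_Z(\sigma)=A_\sigma(Q)$. Its total surplus is $W(l)$ by Lemma A.1(a). ∎

**Lemma A.4 (Properties of $K$ and $\Phi$).** In a regular market:

(a) $S(l)K(l,t)$ is strictly decreasing in $l$, and $S(t)K(l,t)$ is strictly decreasing in $t$.

(b) For each $l\in[0,p^*]$, there is a unique $\tau(l)\in[l,U]$ with $m(l,\tau(l))=K(l,\tau(l))$. The function $\tau$ is continuous, with $\tau(0)=U$, $\tau(p^*)=p^*$, and $l<\tau(l)<U$ otherwise.

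(c) $\Phi$ is continuous and strictly decreasing, $R\le\Phi\le W$, and $\Phi(l)=R(l)$ for $l\ge p^*$.

*Proof.* (a) The function

$$N(v)=S(v)M(v)=\int_v^U[w(x)-w(v)]\,dF(x)$$

is positive and strictly decreasing. For $l<t<U$,

$$S(l)S(t)K(l,t)=\frac{\int_l^tSN\,d(1/S)}{\int_l^td(1/S)}.$$

This is an average of the strictly decreasing function $SN$ over $[l,t]$, so it decreases strictly in each endpoint. The case $l=t$ follows by continuity. For $t=U$, use $S(l)K(l,U)=\int_l^US$ and $S(U)K(l,U)=0$.

(b) Since $\int_l^tS=(S(l)-S(t))K(l,t)$, we have

$$\mathrm{PS}(l,t)-S(l)K(l,t)=R(l)-S(t)K(l,t).\tag{6}$$

The right side increases strictly in $t$, from $S(l)w(l)\le0$ to $R(l)\ge0$. This gives the unique zero and its location. The graph of $\tau$ is closed and the extended interval $[0,U]$ is compact, so $\tau$ is continuous.

(c) Continuity follows from the maximum theorem. We have $\Phi(l)\ge R(l)$ because $\mathrm{PS}(l,t)\ge R(l)$. Taking $t=U$ gives $\Phi\le W$. Taking $t=l$ gives $\Phi(l)\le\max\{R(l),N(l)\}$, which equals $N(l)$ for $l\le p^*$ and $R(l)$ for $l\ge p^*$.

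It remains to compare $l<l'\le p^*$. Let $t$ attain $\Phi(l)$. If $t\ge l'$, both terms of the maximum fall strictly when $l$ is replaced by $l'$. If $t<l'$, then

$$\Phi(l)\ge S(l)K(l,t)\ge N(t)>N(l')\ge\Phi(l').\qquad∎$$

### A.2 Proof of Theorem 4.1

*Necessity.* The first three inequalities are immediate, using (F1) for the second. By Lemma A.1(c), some profit-maximizing band $(l_0,u)$ has the same profit and $W(l_0)\ge W(l)$, so $l_0\le l$. By (4), some $t\in[l_0,u]$ satisfies $S(l_0)K(l_0,t)\le\mathrm{PS}$. Also $\mathrm{PS}(l_0,t)\le\mathrm{PS}$. Hence $\Phi(l)\le\Phi(l_0)\le\mathrm{PS}$.

*Sufficiency.* Since $R(l)\le\mathrm{PS}\le W(l)$, some band $(l,u)$ has the given outcome. Let $t$ attain $\Phi(l)$. The inequality $\mathrm{PS}\ge\Phi(l)$ gives $t\le u$ and $K(l,t)\le m$. Put $s=1-S(t)/Q$ and $\epsilon=m-A_s(Q)\ge0$. Consider the rule consisting of all constants and all $Z$ with

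$$\mathbb EZ-L_Z(s)\le\epsilon\qquad\text{and}\qquad L_Z(s)\ge A_s(Q).$$

This rule is fair, and the band complies. Constant prices earn at most $\pi^*\le\mathrm{PS}$.

Any other compliant strategy has volume $q\le Q$, by Lemma A.1(a) and the strict decrease of $A_s$. It earns at most $H_s(q)+\epsilon q$. This concave function has value $\mathrm{PS}$ and derivative $m-K(l,t)\ge0$ at $q=Q$. So the band maximizes profit.

*The frontier.* At a fixed profit, maximizing consumer surplus means minimizing $l$. Lemma A.4(c) gives the stated description.

Suppose $l\le p^*$ and $\mathrm{PS}=\Phi(l)$. We claim that $K(l,t)=m$. Otherwise $S(l)K(l,t)<\Phi(l)=\mathrm{PS}(l,t)$. If $t=l$, this contradicts $w(l)\le0$. If $t>l$, a slightly smaller $t$ lowers the maximum, contradicting the choice of $t$.

Lemma A.3 now applies to the rule $\mathbb EZ-L_Z(s)\le\epsilon$, with $(\sigma,\alpha,\beta)=(s,1,\epsilon)$. At the efficient frontier points it applies because $Q=1$ and $K(l,t)\le m$. ∎

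### A.3 Proof of Theorem 4.2

For $0<\sigma<1$ we have $\mathbb EZ\le\sigma L_Z(\sigma)+(1-\sigma)\max Z$. The three caps therefore imply (5) with

$$
\begin{array}{llll}
\text{top cap:}&\sigma\in(0,1),&\alpha=1,&\beta=\epsilon(1-\sigma)/\sigma;\\[2pt]
\text{bottom cap:}&\sigma=0,&\alpha=1,&\beta=\epsilon;\\[2pt]
\text{relative top cap:}&\sigma\in(0,1),&\alpha=\dfrac{\sigma}{1-(1-\sigma)(1+\epsilon)},&\beta=0.
\end{array}\tag{7}
$$

The last line requires a positive denominator. In every case, level $0$ induces the uniform price $p^*$.

**(a)** In an MHR market, $K(l,\cdot)$ is nonincreasing, while $\mathrm{PS}(l,\cdot)$ is increasing. Hence $\Phi(l)=\mathrm{PS}(l,\tau(l))$ on $[0,p^*]$. In particular $\Phi(0)=\mathbb EV$, so the frontier consists of the outcomes of the bands $(l,\tau(l))$.

For $0<l<p^*$, set $\epsilon(l)=\tau(l)-m(l,\tau(l))$. Lemma A.3 and (7), with $\sigma=\bar s$, show that the top cap at level $\epsilon(l)$ induces only this band's outcome. Thus $\epsilon(\cdot)$ is injective. It is also continuous, with limits $\bar\epsilon$ at $0$ and $0$ at $p^*$. It is therefore a decreasing bijection onto $(0,\bar\epsilon)$. For $\epsilon\ge\bar\epsilon$, perfect discrimination complies. The statements about profit follow from Lemma A.4(c).

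For consumer surplus, we show that $\tau$ is strictly decreasing. Let $l<l'\le p^*$ and $t=\tau(l)$. If $t<p^*$, then (6) and MHR give

$$R(l)=S(t)K(l,t)\ge S(t)M(t)>R(t)\ge R(l),$$

a contradiction. So $t\ge l'$. By MHR again, $S(t)K(l',t)\le S(t)K(l,t)=R(l)<R(l')$. By (6), $\tau(l')<t$.

**(b)** In a DHR market, $K(l,\cdot)$ is nondecreasing, so $\Phi(l)=S(l)M(l)$ on $[0,p^*]$. For $\epsilon\in[0,M(0)]$, let $l$ solve $w(l)=-\epsilon$. This solution decreases continuously and strictly from $p^*$ to $0$. The frontier band at $l$ has $m=M(l)=l+\epsilon$, and Lemma A.3 applies with $\sigma=0$. If $l>0$, then $u<U$, because $M(l)\le K(l,U)<m(l,U)$.

For $M(0)\le\epsilon\le\mathbb EV$, apply Lemma A.3 to the band with $l=0$ and $m=\epsilon$. These bands give the efficient part of the frontier. Larger levels allow perfect discrimination.

**(c)** We first show that a profit-maximizing band under a scale-free rule has $R(l)\ge R(u)$. Otherwise $l<u<U$, and (2) gives $A_s(Q)<K_s(Q)$ on $[0,\bar s]$. Lemma A.2, with $D=0$, $C=1$, $\omega_s=A_s(Q)/m$ and $k$ slightly above $m$, then gives a profitable deviation.

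For $l\in[0,p^*]$, let $\rho(l)\in[p^*,U]$ solve $R(\rho(l))=R(l)$. The function $\rho$ is continuous and strictly decreasing. Hence $\mathrm{PS}(l,\rho(l))$ decreases continuously and strictly from $\mathbb EV$ to $\pi^*$.

A profit-maximizing band $(l_0,u)$ with $l_0<p^*$ has $u>l_0$ by (F1), and therefore $u\ge\rho(l_0)$. So any profit-maximizing band with profit $\mathrm{PS}(l,\rho(l))$ has $l_0\ge l$. By Lemma A.1(c), no scale-free rule induces more consumer surplus at this profit than the band $(l,\rho(l))$ gives.

For $0<l<p^*$, take this band and put $1+\epsilon(l)=\rho(l)/m$ and $\sigma=\bar s$. The denominator in (7) equals $\sigma A_\sigma(Q)/m>0$, so $\alpha=m/A_\sigma(Q)$. By (2), $A_\sigma(Q)=K_\sigma(Q)$, and Lemma A.3 applies.

As in (a), $\epsilon(\cdot)$ is continuous and injective, with limits $\bar\epsilon$ and $0$. Levels $\epsilon\ge\bar\epsilon$ allow perfect discrimination. The monotonicity statements follow from those of $\rho$ and $\mathrm{PS}(l,\rho(l))$. ∎

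### A.4 Proof of Corollary 4.3

By Lemma A.1(c), it suffices to consider profit-maximizing bands. Widening a band raises profit, so the constraint binds. We use the first-order conditions of Xu et al. [2022], which follow from $\partial_l\mathrm{PS}=-lf(l)$ and $\partial_u\mathrm{PS}=S(u)$. These derivatives also rule out $l=0$ and $u=U$.

For the range cap, the condition is $S(u)=lf(l)$, that is, $l=(1-\bar s)M(l)$. Hence $0<l<p^*$ and

$$m=l+\bar sK(l,u)=(1-\bar s)M(l)+\bar sK(l,u),\qquad 0<\bar s<1.$$

If the hazard rate is strictly increasing, this gives $m>K(l,u)$, so $u>\tau(l)$. If it is strictly decreasing, it gives $m>M(l)$. In both cases, the formulas for $\Phi$ in Appendix A.3 give $\mathrm{PS}>\Phi(l)$. Since $l>0$, the outcome is off the frontier.

For the ratio cap, the condition is $\gamma S(u)=lf(l)$ with $u=\gamma l$. Thus $R(u)=R(l)\,l/M(l)$. The frontier requires $R(u)=R(l)$, which forces $l=p^*$. This is impossible, because $u>l$ and $p^*$ is the unique maximizer of $R$. ∎

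### A.5 Proof of Theorem 4.4

We identify markets with their inverse demands.

**Lemma A.5 (Continuity of profit).** Let $P_\theta=(1-\theta)P_0+\theta P_1$ for two markets $P_0,P_1$. Under any fair rule, the supremum $J(\theta)$ of compliant profits in $P_\theta$ is continuous on $[0,1]$.

*Proof.* By (F1), $J$ is bounded below by a positive constant. Volume $Q$ earns at most $\int_0^Q(P_0+P_1)$. So $J$ is bounded, and we may restrict attention to volumes $Q\ge Q_0$ for some $Q_0>0$.

Fix $\eta\in(0,1)$, and write $A_s^{(\theta)}$ for $A_s$ in the market $P_\theta$. The function $A_s^{(\theta)}((1-\eta)Q)-A_s^{(\theta)}(Q)$ is positive and continuous on the compact set of $(\theta,s,Q)\in[0,1]^2\times[Q_0,1]$. By uniform continuity, whenever $|\theta-\theta'|$ is small enough,

$$A_s^{(\theta')}((1-\eta)Q)\ge A_s^{(\theta)}(Q)\qquad\text{for all }s\text{ and all }Q\ge Q_0.$$

Lemma A.1(a) and (b) give $J(\theta')\ge(1-\eta)J(\theta)$. The same holds with $\theta$ and $\theta'$ exchanged, and $\eta$ is arbitrary. ∎

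*Proof of Theorem 4.4.* The "if" directions follow from Theorem 4.2 and the fact that attainable efficient outcomes lie on the frontier. We prove the three converses together.

Fix one case and a rule $\mathcal R$ that reaches the relevant frontier in every market of its class. Let $J(P)$ be the profit under $\mathcal R$, and let $\Pi(P,\epsilon)$ be the profit under the corresponding cap. Profit determines the frontier point, so $\mathcal R$ induces exactly one frontier point in each market.

If this point is inefficient, let $e(P)<\bar\epsilon(P)$ be the cap level that induces it. If it is efficient, put $e(P)=\bar\epsilon(P)$. Then $J(P)\ge\Pi(P,e(P))$, with equality in the inefficient case.

**Claim.** If $P_0,P_1$ are in the class and $e(P_1)<\bar\epsilon(P_1)$, then $e(P_0)\le e(P_1)$.

The claim implies the theorem. If $e=\bar\epsilon$ in every market, take $\epsilon=\infty$. Otherwise, the claim shows that all markets with $e<\bar\epsilon$ share a common value $e=\epsilon$, and that all other markets have $\bar\epsilon\le\epsilon$. In both situations $e(P)=\min\{\epsilon,\bar\epsilon(P)\}$. This is the assertion, since in (a) and (c) the only efficient frontier point is $(0,\mathbb EV)$.

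Suppose that the claim fails. Choose $e(P_1)<a<b<\min\{e(P_0),\bar\epsilon(P_1)\}$. Then

$$J(P_0)>\Pi(P_0,b),\qquad J(P_1)<\Pi(P_1,a),\qquad \bar\epsilon(P_0)>b,\qquad\bar\epsilon(P_1)>b.\tag{8}$$

*Step 1: a path along which the level falls.* By (1), each of the three classes is convex in $P$. In the three cases, the condition $\bar\epsilon>b$ reads

$$P(0)-\int_0^1P>b,\qquad -P'(1)>b,\qquad P(0)>(1+b)\int_0^1P.$$

Each condition is preserved by convex combinations, and by mixing in a sufficiently small weight of any other market.

In case (a), mix a small weight of $1-q$ into both $P_0$ and $P_1$. In case (b), do the same with $q^{-1/2}-1$. Lemma A.5, applied to $\mathcal R$ and to the caps, shows that (8) persists. So in these two cases we may assume that every $P_\theta=(1-\theta)P_0+\theta P_1$ has a strictly monotone hazard rate.

Write $J(\theta)$, $\Pi(\theta,\epsilon)$ and $e(\theta)$ for the values along this path. On $[0,1]\times[a,b]$, the function $\Pi$ is continuous in each variable and strictly increasing in $\epsilon$, so it is jointly continuous.

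Let $\theta_2$ be the first point with $J(\theta)=\Pi(\theta,a)$. Let $\theta_1<\theta_2$ be the last earlier point with $J(\theta)=\Pi(\theta,b)$. On $[\theta_1,\theta_2]$ we have $J(\theta)=\Pi(\theta,e(\theta))$ with $e(\theta)\in[a,b]$. Hence $e$ is continuous there, and

$$e(\theta_1)=b>a=e(\theta_2).\tag{9}$$

*Step 2: a lower bound on profit under $\mathcal R$.* Fix $\theta\in[\theta_1,\theta_2)$. Work in the market $P_\theta$ with $D=P_1-P_0$, and let $(l,u)$ be the cap's band at level $e(\theta)$. It has $0<l<u<U$ and $Qm=J(\theta)$. It also complies with $\mathcal R$. Indeed, Lemma A.1(c) gives a compliant band with the same profit and at least the frontier consumer surplus, and this must be the frontier band.

In the three cases, put respectively

$$(\sigma,\omega_s)=(\bar s,\,1),\qquad(0,\,1),\qquad(\bar s,\,A_s(Q)/m).$$

Then

$$K_s(Q)\ge m\,\omega_s\quad\text{on }[0,\bar s],\qquad\text{with equality only at }s=\sigma.\tag{10}$$

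In (a) and (b), this follows from Theorem 4.2 and the strict monotonicity of the hazard rate. In (c), it follows from (2) and $R(l)=R(u)$. In each case, the coefficient in (7) at level $e(\theta)$ is $\alpha=1/\omega_\sigma$.

Take any $\zeta<\alpha B_\sigma(Q)$. For large $C$,

$$\zeta\omega_s-B_s(Q)<C\,[K_s(Q)-m\omega_s]\qquad\text{on }[0,\bar s].$$

To see this, note that the left side is negative near $\sigma$. Away from $\sigma$, the bracket is bounded below by a positive constant, by (10).

Enlarge $C$ so that $k=Cm+\zeta\ge0$. Lemma A.2 gives

$$J(\theta+\delta)\ge(1-C\delta)Q(m+k\delta)=Qm+\delta Q\zeta+O(\delta^2).$$

Since $\zeta<\alpha B_\sigma(Q)$ was arbitrary,

$$\liminf_{\delta\downarrow0}\frac{J(\theta+\delta)-Qm}{\delta}\ge Q\alpha B_\sigma(Q).\tag{11}$$

*Step 3: an upper bound on profit under a lower cap.* Keep $\sigma$ fixed and regard the coefficients in (7) as functions $\alpha(\epsilon),\beta(\epsilon)$. They are smooth near $e(\theta)$, and in every case

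$$d=\alpha'(e(\theta))A_\sigma(Q)+\beta'(e(\theta))>0.$$

Fix $\xi>0$ and put $\epsilon_\delta=e(\theta)-\xi\delta$. By (5) and Lemma A.1(a),

$$\Pi(\theta+\delta,\epsilon_\delta)\le\max_{q\in[0,1]}\;q\bigl[\alpha(\epsilon_\delta)\bigl(A_\sigma(q)+\delta B_\sigma(q)\bigr)+\beta(\epsilon_\delta)\bigr],$$

where the maximand is extended by zero at $q=0$.

Uniformly in $q$, the maximand equals $G(q)+\delta G_1(q)+O(\delta^2)$. Here $G$ is the function in the proof of Lemma A.3, and $G_1$ is continuous with $G_1(Q)=Q[\alpha B_\sigma(Q)-\xi d]$. Since $Q$ uniquely maximizes $G$, the maximizers converge to $Q$ as $\delta\to0$. Therefore

$$\Pi(\theta+\delta,\epsilon_\delta)\le Qm+\delta Q[\alpha B_\sigma(Q)-\xi d]+o(\delta).\tag{12}$$

*Step 4: the contradiction.* By (11) and (12), $J(\theta+\delta)>\Pi(\theta+\delta,\epsilon_\delta)$ for all small $\delta>0$. Hence $e(\theta+\delta)>e(\theta)-\xi\delta$.

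Since $\xi>0$ was arbitrary, the lower right Dini derivative of $e$ is nonnegative throughout $[\theta_1,\theta_2)$. A continuous function with this property is nondecreasing. This contradicts (9) and proves the claim. ∎

### A.6 Proof of Corollary 4.5

Let $\epsilon_T$ and $\epsilon_B$ be the levels given by Theorem 4.4(a) and (b). If $\epsilon_T=\infty$, the rule induces the perfect-discrimination outcome in every MHR market.

Otherwise, consider the exponential market with rate $\lambda$. It has $U=\infty$, so the rule's frontier outcome is inefficient by Theorem 4.2(a). This market is also DHR, with $M(0)=1/\lambda$, so $\epsilon_B<1/\lambda$. Since $\lambda$ is arbitrary, $\epsilon_B=0$. The frontier outcome in exponential markets is thus uniform pricing, which forces $\epsilon_T=0$. ∎

### A.7 Proof of Theorem 4.6

For $0<t<U$, we have $K(0,t)=(\mathbb EV-\int_t^US)/(1-S(t))$. Therefore

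$$K(0,t)<\mathbb EV\iff\mathbb E[V-t\mid V>t]>\mathbb EV.\tag{13}$$

Suppose that a fair rule induces an efficient outcome with positive consumer surplus. By Lemma A.1(c), some band $(0,u)$ with $m<\mathbb EV$, and hence $u<U$, maximizes profit. By (4), $K(0,t)<\mathbb EV$ for some $t\in[0,u]$. By continuity we may take $t\in(0,U)$. So $F$ is not NBUE.

Conversely, suppose that the inequalities in (13) hold at $t$, and put $s=F(t)$. For $u\in(t,U)$, let $m=m(0,u)$ and consider the fair rule

$$\mathbb EZ-L_Z(s)\le m-A_s(1).$$

The band $(0,u)$ complies and earns $m$. A compliant strategy with volume $q$ earns at most

$$G(q)=H_s(q)+(m-A_s(1))q,$$

where $G(1)=m$ and $G'(1)=m-K(0,t)$.

Since $H_s'$ is continuous and $K(0,t)<\mathbb EV$, there are $q_0\in(0,1)$ and $m_0<\mathbb EV$ such that $G'>0$ on $[q_0,1]$ whenever $m\ge m_0$. Volumes below $q_0$ earn at most $\int_0^{q_0}P<\mathbb EV$.

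Choose $u<U$ so that $m$ exceeds both $m_0$ and this integral. Then the band maximizes profit. It is efficient and leaves consumers $\mathbb EV-m>0$. ∎

### A.8 Proof of Proposition 4.7

Let $\pi_\eta=\max_zR(z)(1+\eta F(z))$, attained at $z^*$. Then $0<\pi_\eta\le(1+\eta)\pi^*$.

Consider a compliant strategy with volume $Q$ and list price $z$, and put $x=Q\,\mathbb P[X\ge z]\le S(z)$. The function $x(1+\eta(1-x))$ is increasing on $[0,1]$, so

$$\mathrm{PS}\le zx\bigl(1+\eta(1-x/Q)\bigr)\le zx\bigl(1+\eta(1-x)\bigr)\le\pi_\eta.\tag{14}$$

Hence profit is at most $\min\{\pi_\eta,\mathbb EV\}$.

Now charge a consumer with valuation $v$ the price $\lambda v+(1-\lambda)z^*\mathbf 1[v\ge z^*]$, where $\lambda\in[0,1]$. Everyone buys, and $\mathbb P[X\ge z^*]=S(z^*)$. As $\lambda$ varies, revenue ranges over $[R(z^*),\mathbb EV]$. Choosing revenue $\min\{\pi_\eta,\mathbb EV\}$ gives a compliant strategy, so this is the maximal profit.

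Every profit-maximizing strategy is efficient. This is immediate if profit is $\mathbb EV$. If profit is $\pi_\eta$, then $zx>0$, and equality in (14) forces $Q=1$. Thus

$$\mathrm{CS}=\mathbb EV-\min\{\pi_\eta,\mathbb EV\}\ge\mathbb EV-(1+\eta)\pi^*.\qquad∎$$
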